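# Permissive Strategy Templates for Concurrent Parity and Rabin Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy template describes many winning strategies of a graph game through constraints that a controller can meet locally. For concurrent games, templates are known for safety, Büchi and co-Büchi objectives, and their composition is incomplete. We construct templates for almost-sure winning in all finite concurrent parity games, including games with stochastic transitions. Our template stores one color per edge and is computed in polynomial time for each fixed number of priorities. It is non-empty and winning on the whole winning region, even where winning needs infinite memory. For Büchi and co-Büchi games it contains the earlier templates. At runtime, the controller may pick any mixed action from an explicit polytope that depends on counters kept at the current state. For conjunctions of safety, Büchi and co-Büchi objectives we give a complete polynomial-time composition. Finally, a Muller condition admits state-wise templates in all concurrent games if and only if memoryless randomized strategies suffice to win it almost surely in turn-based stochastic games. This covers all Rabin conditions.

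## 1 Introduction

Games on finite graphs are a standard model for synthesizing controllers that face an uncontrolled environment. A classical solver returns one winning strategy. This is restrictive for cyber-physical systems, where actuators fail, requirements arrive late, and costs become known only during operation. The *permissive strategy templates* of Anand, Nayak and Schmuck [2] instead describe a large set of winning strategies by unsafe edges, co-live edges and live groups. They have been extended to turn-based stochastic parity games, with almost-sure guarantees [13] and with quantitative ones [4].

When controller and environment move simultaneously, the game is *concurrent*. Winning then needs randomization [10], and for parity objectives it can need infinite memory [9]. Winning regions are given by nested fixed points [6,8,9]. Anand et al. [1] recently introduced templates for this setting. Their main theorems give winning templates for safety, Büchi and co-Büchi games with deterministic transitions. Conjunctions are handled by intersecting templates, which may fail because of conflicts. This limit is built into their data structure: a conflict-free template always contains a memoryless strategy, whereas one Büchi and one co-Büchi objective together can already require memory.

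**Contribution.** We replace live groups and co-live actions by a single constraint: among the edges taken infinitely often from a group of states, the highest color is even. The colors are chosen so that each state can meet its share of the constraint regardless of what is played elsewhere. We obtain the following results for almost-sure winning.

(i) *Parity objectives.* Every concurrent game $G$ with priorities at most $d$ has a non-empty winning template, computable in time $|G|^{O(d)}$ (Theorem 1, Corollary 1). For Büchi and co-Büchi games it contains the template of [1] (Theorem 2). It also repairs the completeness claim of [1] for co-Büchi games, which fails as stated (Remark 1).

(ii) *Online adaptation.* To follow a template, it suffices to satisfy one linear inequality per opponent action in each round (Theorem 3).

(iii) *Complete composition.* For any conjunction of safety, Büchi and co-Büchi objectives, we compute in polynomial time templates whose intersection is conflict-free and winning on the exact winning region (Theorem 4).

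(iv) *The scope of state-wise templates.* We characterize the Muller conditions that admit them. For Rabin conditions, one color per edge still suffices (Theorem 5).

Item (iv) is an existence result. We do not claim that our templates are maximally permissive.

Several ideas come from earlier work. The closest is that of Bordais, Bouyer and Le Roux [5], who summarize the context of a state by a one-state parity game. They derive positional optimal strategies under an assumption on the local interactions. We make no such assumption and obtain sets of strategies with memory. Our fixed point has the shape of those in [8,9,12], with a different predecessor operator. Encoding priorities by separated scales goes back to nested discounting [11], and determinants are used to analyze such scales in [3]. Permissive use of one-step supermartingale inequalities appears in [4] for invariants of turn-based games.

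## 2 Preliminaries

**Notation.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $[0;h]$ for $\{0,\dots,h\}$. Least and greatest fixed points are denoted by $\mu$ and $\nu$.

**Concurrent Game Graphs.** A game graph $G=(V,\Gamma_1,\Gamma_2,\delta)$ has finitely many states, finite non-empty action sets $\Gamma_i(v)$, and rational distributions $\delta(v,a,b)\in\mathcal D(V)$. Its encoding length is $|G|$. We extend $\delta$ linearly to mixed actions. If $\delta(v,a,b)(u)>0$ for some $a,b$, then $(v,u)$ is an *edge* and $u\in\mathsf{succ}(v)$.

A *play* $\rho=\rho_0\rho_1\cdots$ is an infinite path, and $\inf(\rho)$ is the set of states it visits infinitely often. An edge is *recurring* if $\rho$ takes it infinitely often. We put $\mathsf{out}_\rho(v)=\{u\mid (v,u)\text{ is recurring}\}$. The recurring edges make $\inf(\rho)$ strongly connected, and therefore

$$\text{a non-empty subset of }\inf(\rho)\text{ that no recurring edge leaves equals }\inf(\rho).\tag{1}$$

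**Strategies.** A strategy maps each finite sequence of states to a distribution over the actions available in its last state. It is *memoryless* if it depends on that state only, and *pure* if it never randomizes.

**Winning Conditions.** Safety, Büchi and co-Büchi objectives are written $\Box A$, $\Box\Diamond T$ and $\Diamond\Box I$. For $p:V\to\mathbb N$, the objective $\mathrm{Parity}(p)$ requires $\max p(\inf(\rho))$ to be even. A *Muller condition* is a family $\mathcal F$ of subsets of a finite label set. A game with condition $\mathcal F$ has a labeling $\lambda$ of its states and requires $\lambda(\inf(\rho))\in\mathcal F$. *Rabin conditions* are the disjunctions of conditions of the form $\Diamond\Box I\wedge\Box\Diamond T$.

**Almost-Sure Winning.** A Player 1 strategy *wins from* $v$ if, from $v$ and against every opponent, the objective holds with probability 1. The *winning region* $W$ consists of the states from which some strategy wins. A strategy is *winning* if it wins from all of $W$.

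**Strategy Templates.** A template is a set of Player 1 strategies, which are said to *follow* it. It is *winning* if all of them are.

Call $R\subseteq V$ *closed* if each $v\in R$ has an action that keeps the play in $R$ against all opponent actions. The game graph $G[R]$ retains the states in $R$ and these actions. The safety template $\Lambda_{\rm safe}(R)$, taken from [1], forbids all other actions in states of $R$. We write $\mathrm{Safe}(X)$ for the largest closed subset of $X$.

## 3 Overview and Problem Statement

**A Motivating Example.** A robot in state $s$ wants to pass a door. Its action and that of the environment determine the next state:

| | idle | block |
|---|---|---|
| **wait** | $s$ | goal |
| **go** | goal | crash |

Both goal and crash return to $s$. The robot must see goal infinitely often and crash finitely often. This is a repeated form of the hide-or-run game (see [9,10]).

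No memoryless strategy wins. If it never goes, the environment always idles. Otherwise, the environment always blocks. By [1, Theorem 4], no conflict-free template of the kind considered there is winning.

**Colors and Polytopes.** Our template gives the edges from $s$ to $s$, goal and crash the colors $1$, $2$ and $3$. Suppose that an edge of color $c$ pays $(-1)^cw_c$, and that the robot goes with probability $x$. Its expected payment is non-negative against both opponent actions exactly when $w_1/w_2\le x/(1-x)\le w_2/w_3$. After $n$ visits to goal, the weights of Section 5 turn this into

$$\frac1{16(n+1)^2}\le\frac{x}{1-x}\le\frac1{4(n+1)^2}.$$

Any choice within these bounds wins, and the choice may change in every round.

**Problem Statement.** In a general game, priorities do not tell a state which of its edges make progress. We look for edge colors that each state can handle on its own, and that together imply the objective.

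## 4 Computing Winning Strategy Templates

We first analyze single states and then assemble a template from them. All proofs are in Appendix A.

### 4.1 Local Games

In the *repeated game at* $v$, the players choose actions at $v$ and observe an outcome drawn from $\delta(v,a,b)$. They then play at $v$ again, forever. A family $L$ of sets of states is *enforceable at* $v$ if Player 1 can ensure almost surely that the set of outcomes seen infinitely often belongs to $L$. A *local coloring* $\gamma:V\to\mathbb N$ is enforceable if

$$\mathrm{Even}(\gamma)=\{S\neq\emptyset\mid\max\gamma(S)\text{ is even}\}$$

is. Enforceability by Player 2 is defined symmetrically.

For a weight vector $w$ indexed by colors, define the *drift* and its polytope by

$$\mathsf{dr}_v(x,b;\gamma,w)=\sum_{u}\delta(v,x,b)(u)\,(-1)^{\gamma(u)}w_{\gamma(u)},$$

$$\Delta_v(\gamma,w)=\{x\in\mathcal D(\Gamma_1(v))\mid \mathsf{dr}_v(x,b;\gamma,w)\ge0\text{ for all }b\in\Gamma_2(v)\}.$$

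Let $m\ge2$ bound the sizes of all action sets, let $Q$ be a common denominator of the transition probabilities, and put $K_0=2\,m!\,Q^m$. We call $(w_0,\dots,w_h)$ *admissible* if $0<w_h\le1$ and $0<w_c\le w_{c+1}^m/K_0$ for all $c<h$.

**Proposition 1.** *Let $\gamma:V\to[0;h]$, and let $(w_0,\dots,w_h)$ be admissible. The following are equivalent:*

1. *Player 1 can enforce $\gamma$ at $v$.*
2. *$\Delta_v(\gamma,w)\ne\emptyset$.*
3. *Player 2 cannot enforce $\gamma+1$ at $v$.*

Enforceability is thus decided by one linear program.

### 4.2 Concurrent Parity Templates

**Template Formalization.** As in [4,13], we require the constraints of a template to hold almost surely. Section 5 gives a sufficient condition that can be checked round by round.

**Definition 1.** Let $\mathsf P$ be a family of disjoint sets of states, called *groups*. Let $\kappa$ assign a local coloring $\kappa_v$ to each state $v$ in a group, so that the edge $(v,u)$ has color $\kappa_v(u)$. A play $\rho$ *respects* $(\mathsf P,\kappa)$ if, for each $U\in\mathsf P$ that meets $\inf(\rho)$,

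$$\max\{\kappa_v(u)\mid v\in U,\ u\in\mathsf{out}_\rho(v)\}\text{ is even}.$$

If $\mathsf P$ partitions a closed set $R$, the *parity template* $\Lambda(R,\mathsf P,\kappa)$ consists of the strategies in $\Lambda_{\rm safe}(R)$ whose plays respect $(\mathsf P,\kappa)$ almost surely, from every state and against every opponent.

Colors $\{1,2\}$ express liveness and colors $\{0,1\}$ express co-liveness. A play respects $(\mathsf P,\kappa)$ whenever $\mathsf{out}_\rho(v)\in\mathrm{Even}(\kappa_v)$ for each $v\in\inf(\rho)$ that lies in a group.

**Template Computation.** Let $d\ge2$ be even and $p:V\to[0;d+1]$. A tuple $Z=(Z_{d+1},\dots,Z_1)$ of sets of states defines the colors

$$\kappa^Z_v(u)=\max\big(\{p(v)\}\cup\{c\text{ even}\mid u\in Z_c\}\cup\{c\text{ odd}\mid u\notin Z_c\}\big),$$

where $1\le c\le d+1$. Sets of even index are targets, and sets of odd index are regions to remain in. Define

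$$F_0(Z)=\{v\mid\kappa_v^Z\text{ is enforceable at }v\},$$

$$F_c(Z_{d+1},\dots,Z_{c+1})=\mu X.\,\nu Y.\ F_{c-2}(Z_{d+1},\dots,Z_{c+1},X,Y)\qquad(c=2,4,\dots,d).$$

Enlarging $Z_c$ can only raise a color to an even $c$ or lower it from an odd $c$. Since admissible weights increase with the color, no drift decreases. By Proposition 1, $F_0$ is monotone and the fixed points exist.

The following procedure is called with $U\subseteq F_c(Z)$.

> **Extract**$(c,Z,U)$
>
> 1. If $c=0$, make $U$ a group, set $\kappa_v=\kappa_v^Z$ for $v\in U$, and return.
> 2. Choose a chain $\emptyset=X^0\subseteq X^1\subseteq\dots\subseteq X^r$ with $U\subseteq X^r$ and $X^{t+1}\subseteq F_{c-2}(Z,X^t,X^{t+1})$ for all $t<r$.
> 3. For each non-empty $U_t=U\cap(X^{t+1}\setminus X^t)$, call Extract$(c-2,(Z,X^t,X^{t+1}),U_t)$.

Unless stated otherwise, step 2 uses $X^{t+1}=\nu Y.F_{c-2}(Z,X^t,Y)$, which increases to $F_c(Z)$. For priorities in $[0;d]$, the full algorithm is as follows.

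> **ParityTemp**$(G,p)$
>
> 1. Set $R\gets V$. All operators are evaluated in the current graph $G[R]$.
> 2. While $F_d(R)\ne R$, set $R\gets\mathrm{Safe}(F_d(R))$.
> 3. Return $R$ and the pair $(\mathsf P,\kappa)$ built by Extract$(d,(R),R)$.

**Soundness.** Our main result is that this yields a winning template on the exact winning region.

**Theorem 1.** *Let $(G,\mathrm{Parity}(p))$ be a concurrent game with priorities in $[0;d]$, where $d\ge2$ is even. ParityTemp runs in time $|G|^{O(d)}$ and returns $(R,\mathsf P,\kappa)$ with colors in $[0;d]$ such that:*

1. *$R$ is the winning region $W$;*
2. *each $\kappa_v$ is enforceable at $v$ in $G[W]$;*
3. *every play of $G[W]$ that respects $(\mathsf P,\kappa)$ satisfies $\mathrm{Parity}(p)$.*

*In particular, $\Lambda(W,\mathsf P,\kappa)$ is a winning strategy template.*

Other $\omega$-regular objectives receive templates on the product with a deterministic parity automaton.

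### 4.3 Büchi and Co-Büchi Templates

Take $d=2$. Encode $\Box\Diamond T$ by priority 2 on $T$ and 1 elsewhere, and $\Diamond\Box I$ by priority 0 on $I$ and 1 elsewhere.

**Theorem 2.** *In Büchi and co-Büchi games with deterministic transitions, every strategy that follows the template of [1, Theorem 2 or 3, respectively] also follows the template returned by ParityTemp.*

*Remark 1.* The inclusion can be strict, because the co-Büchi template of [1] can be empty. Take states $u,y,z$ with $I=\{u,z\}$, and give Player 1 a single action. At $u$, Player 2 either stays or moves to $y$. Both $y$ and $z$ lead to $z$, so every play is winning.

Algorithm 1 of [1] forms the live group $\{u,y\}$. Along any play that visits this group infinitely often, it requires the one-step probabilities of moving to $z$ to have an infinite sum. Along $u^\omega$ they are all zero, so the only strategy is excluded. Hence [1, Theorem 5 and Corollary 1] fail for co-Büchi games as stated. Our template gives the loop at $u$ color 0 and admits the strategy.

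## 5 Conflict-freeness and Strategy Extraction

**Definition 2.** An intersection $\bigcap_{j=1}^k\Lambda(R,\mathsf P^j,\kappa^j)$ of parity templates is *conflict-free* if, for each $v\in R$, the family $\bigcap_j\mathrm{Even}(\kappa^j_v)$ is enforceable at $v$ in $G[R]$. This includes single templates, where $k=1$.

Fix an odd $h$ and some $K\ge K_0$. For counters $n=(n_c)$ indexed by the even $c<h$, define the admissible vector $w(n)$ by $w_h=1$ and, for $c<h$,

$$w_c=\frac{w_{c+1}^m}{K}\quad(c\text{ odd}),\qquad w_c=\frac{w_{c+1}^m}{K\,(n_c+1)^2}\quad(c\text{ even}).\tag{2}$$

If $n_c$ counts the occurrences of color $c$, then the even colors bring a bounded total gain. Under non-negative drift, the total loss from odd colors is therefore finite almost surely. An odd highest recurring color would make that loss infinite.

**Theorem 3.** *Let $\Lambda(R,\mathsf P,\kappa)$ be conflict-free, with colors at most $h$. Let $n^v_c$ count the earlier steps from $v$ along edges of color $c$. The polytopes $\Delta_v(\kappa_v,w(n^v))$, taken in $G[R]$, are non-empty. Every strategy that plays a point of this polytope at each visit to each $v\in R$ follows the template.*

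*The same holds for strategies in $\Lambda_{\rm safe}(R)$ that violate the drift inequalities by amounts having a finite sum along every play.*

A controller can thus optimize any linear cost in each round, for instance against an estimate of the opponent's behavior, and keep its guarantee. For $K=K_0$, the weights in round $t$ have $O(m^h\log(K_0(t+1)))$ bits. Theorems 1 and 3 give completeness.

**Corollary 1.** *The template returned by ParityTemp is conflict-free and non-empty, and all of its strategies win from every state of $W$.*

## 6 Composition of Strategy Templates

Any conjunction of safety, Büchi and co-Büchi objectives can be written as

$$\Phi=\Box A\wedge\Diamond\Box I\wedge\bigwedge_{j=1}^k\Box\Diamond T_j,\qquad k\ge1.$$

Let $p_j$ be 3 outside $I$, 2 on $I\cap T_j$, and 1 elsewhere. Then $\mathrm{Parity}(p_j)$ is $\Diamond\Box I\wedge\Box\Diamond T_j$. We prevent conflicts between the templates for the $p_j$ by making them share their outermost chain.

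Let $F^j_c$ be the operators for $p_j$ with $d=4$, evaluated in $G[R]$, and put

$$B_j(X,Y)=F_2^j(R,X,Y),\qquad \Psi(R)=\mu X.\,\nu Y.\ \bigcap_{j=1}^kB_j(X,Y).$$

> **ComposeTemp**$(G,\Phi)$
>
> 1. Set $R\gets\mathrm{Safe}(A)$. While $\Psi(R)\neq R$, set $R\gets\mathrm{Safe}(\Psi(R))$.
> 2. Compute the chain $X^0=\emptyset$, $X^{t+1}=\nu Y.\bigcap_jB_j(X^t,Y)$.
> 3. For each $j$, obtain $(\mathsf P^j,\kappa^j)$ from Extract$(4,(R),R)$ for $p_j$, using this chain in the outermost call.

**Theorem 4.** *ComposeTemp runs in time polynomial in $|G|$ and $k$, and its final set $R$ is the winning region of $(G,\Phi)$. The intersection $\bigcap_j\Lambda(R,\mathsf P^j,\kappa^j)$ is conflict-free, non-empty and winning for $\Phi$.*

## 7 Templates for Muller Objectives

We now allow arbitrary constraints at each state. A *state-wise template* assigns to each $v\in W$ a family $L_v$ that is enforceable at $v$ in $G[W]$. A strategy follows it if it belongs to $\Lambda_{\rm safe}(W)$ and ensures almost surely that $\mathsf{out}_\rho(v)\in L_v$ for all $v\in W\cap\inf(\rho)$.

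A game is *turn-based stochastic* if in each state either one player chooses the successor, or the successor is drawn from a fixed distribution.

**Theorem 5.** *For a Muller condition $\mathcal F$, the following are equivalent.*

*(a) Every concurrent game with condition $\mathcal F$ has a winning state-wise template.*

*(b) In every turn-based stochastic game with condition $\mathcal F$, Player 1 has a memoryless, possibly randomized, winning strategy.*

*When they hold, the template can be chosen non-empty. If (b) holds with pure strategies, it can be chosen to be a conflict-free parity template. In particular, every concurrent Rabin game has a conflict-free winning parity template.*

*Remark 2.* Theorem 4 cannot extend to two arbitrary parity objectives. Let Player 2 repeatedly decide whether to visit $a$, after which Player 1, always in the same state, decides whether to visit $a'$. The objective $\Box\Diamond a\Leftrightarrow\Box\Diamond a'$ is a conjunction of two parity objectives. Copying the opponent wins, but no memoryless strategy does. By the proof of (a)⇒(b), this game has no winning state-wise template. It therefore has no conflict-free winning intersection of parity templates on $W$.

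## References

1. A. Anand, C. Baier, C. Chau, S. Klüppelholz, A. Mirzaei, S. P. Nayak, A.-K. Schmuck. Concurrent permissive strategy templates. arXiv:2601.13500, January 2026.
2. A. Anand, S. P. Nayak, A.-K. Schmuck. Synthesizing permissive winning strategy templates for parity games. CAV 2023.
3. A. Asadi, K. Chatterjee, R. Saona, J. Svoboda. Concurrent stochastic games with stateful-discounted and parity objectives: complexity and algorithms. arXiv:2405.02486, 2024.
4. C. Baier, D. Cauquil, C. Chau, S. Klüppelholz, A.-K. Schmuck. Towards actionable strategy certificates in stochastic parity games. arXiv:2609.08529, 2026.
5. B. Bordais, P. Bouyer, S. Le Roux. From local to global optimality in concurrent parity games. arXiv:2311.14373, 2023.
6. K. Chatterjee. Bounded rationality in concurrent parity games. arXiv:1107.2146, 2011.
7. K. Chatterjee, L. de Alfaro, T. A. Henzinger. The complexity of stochastic Rabin and Streett games. ICALP 2005.
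8. K. Chatterjee, L. de Alfaro, T. A. Henzinger. Qualitative concurrent parity games. ACM Trans. Comput. Log. 12(4), 2011.
9. L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.
10. L. de Alfaro, T. A. Henzinger, O. Kupferman. Concurrent reachability games. FOCS 1998.
11. L. de Alfaro, T. A. Henzinger, R. Majumdar. Discounting the future in systems theory. ICALP 2003.
12. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
13. K. Phalakarn, S. Pruekprasert, I. Hasuo. Winning strategy templates for stochastic parity games towards permissive and resilient control. ICTAC 2024.

## A Formal Proofs of the Results

The lemmas are stated for Player 1. They apply to Player 2 after exchanging the roles.

### A.1 Local Games and Strategy Extraction

**Lemma 1.** *Whether $\Delta_v(\gamma,w)$ is empty depends neither on $h\ge\max\gamma$ nor on the admissible vector $(w_0,\dots,w_h)$.*

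*Proof.* Let $M$ be the matrix with entries $Q\cdot\mathsf{dr}_v(a,b;\gamma,w)$. Each minor of $M$ is a homogeneous polynomial in $w$ of degree at most $m$. Its coefficients are integers whose absolute values sum to at most $m!\,Q^m$.

Suppose this polynomial is non-zero. Let $w^\alpha$ be its monomial with lexicographically least exponent $(\alpha_0,\alpha_1,\dots)$. For any other monomial $w^\beta$, let $c$ be the first index at which the exponents differ. Then $\beta_c>\alpha_c$, and $c<h$ by homogeneity. Hence

$$\frac{w^\beta}{w^\alpha}\le\frac{w_c}{\prod_{e>c}w_e^{\alpha_e}}\le\frac{w_c}{w_{c+1}^m}\le\frac1{K_0}.$$

So at every admissible $w$, the minor has the sign of the coefficient of $w^\alpha$.

Let $r=|\Gamma_1(v)|$. The polytope is non-empty exactly when the pointed cone $\{x\in\mathbb R^r\mid x^{\top}[\mathrm{Id}\mid M]\ge0\}$ has an extreme ray. The extreme rays are the rays of the cone orthogonal to $r-1$ linearly independent columns. Thus one exists exactly when there are columns $q_1,\dots,q_{r-1}$ for which the numbers $\det(q_1,\dots,q_{r-1},q)$, over all columns $q$, are not all zero and include no two of opposite signs. Up to fixed signs, these determinants are constants or minors of $M$. ∎

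For the next lemma, fix a Player 1 strategy $\pi$ and a set of *watched* histories. Each watched history carries a local coloring $\gamma$ and a vector $w$ with entries in $[0,1]$, not necessarily admissible. Round $i$ is watched if $\rho_{\le i}=\rho_0\cdots\rho_i$ is. Its color is then $c=\gamma(\rho_{i+1})$, and we define:

- the *gain* $g_i=w_c$ if $c$ is even;
- the *loss* $\ell_i=w_c$ if $c$ is odd;
- the *deficit* $f_i=\max\{0,-\min_b\mathsf{dr}_{\rho_i}(\pi(\rho_{\le i}),b;\gamma,w)\}$.

In all other cases these quantities are zero.

**Lemma 2.** *From every state and against every opponent, $\mathbb E\sum_i\ell_i\le\mathbb E\sum_i(g_i+f_i)$. Moreover, almost surely, $\sum_i(g_i+f_i)<\infty$ implies $\sum_i\ell_i<\infty$.*

*Proof.* Averaging the drift over the opponent's mixed action gives

$$\mathbb E[\ell_i\mid\rho_{\le i}]\le\mathbb E[g_i+f_i\mid\rho_{\le i}].$$

Summing over $i$ proves the first claim. For $N\in\mathbb N$, let $J_i$ be the indicator of $\sum_{j<i}(g_j+f_j)\le N$. It is determined by $\rho_{\le i}$, so

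$$\mathbb E\sum_iJ_i\ell_i\le\mathbb E\sum_iJ_i(g_i+f_i)\le N+2.$$

Almost surely, then, $\sum_iJ_i\ell_i$ is finite for every $N$. This proves the second claim. ∎

**Lemma 3.** *Let $\gamma:V\to[0;h]$ with $h$ odd. Suppose that every watched history carries $\gamma$ and the weights (2), where $n_c$ counts the earlier watched rounds of color $c$.*

1. *If $\sum_if_i<\infty$ on every play, then almost surely either finitely many rounds are watched, or the highest color occurring infinitely often in watched rounds is even.*
2. *If all deficits vanish, then the probability that some watched round has color $h$ is at most $(h+1)/K$.*

*Proof.* Each of the $(h+1)/2$ even colors contributes at most $\sum_{n\ge0}1/(K(n+1)^2)\le2/K$ to the gain. So $\sum_ig_i\le(h+1)/K$ on every play.

Suppose the highest color $c$ occurring infinitely often in watched rounds is odd. The weight $w_c$ depends only on counters $n_e$ with $e>c$, and these are eventually constant. So $w_c$ is eventually a positive constant, and $\sum_i\ell_i=\infty$. By Lemma 2 this has probability zero, which proves item 1.

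For item 2, a round of color $h$ has loss 1, and $\mathbb E\sum_i\ell_i\le(h+1)/K$ by Lemma 2. ∎

**Proof of Proposition 1.** The repeated game at $v$ is a game graph in which every state has the actions and transitions of $v$. Suppose $\Delta_v(\gamma,w)\neq\emptyset$. By Lemma 1, after increasing $h$ to an odd number if necessary, every $\Delta_v(\gamma,w(n))$ is non-empty. Playing in these polytopes enforces $\gamma$, by Lemma 3 with all rounds watched.

Suppose instead that $\Delta_v(\gamma,w)=\emptyset$. Take an admissible $(w'_0,\dots,w'_{h+1})$. The vector $w''_c=w'_{c+1}$ is also admissible, so $\Delta_v(\gamma,w'')=\emptyset$. By the minimax theorem, Player 2 has a mixed action with negative drift for $(\gamma,w'')$ against every action. The drift for $(\gamma+1,w')$ is the negative of that drift. Hence Player 2's polytope for $\gamma+1$ is non-empty, and Player 2 enforces $\gamma+1$ by the first paragraph.

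The two players' goals are complementary, so they cannot both succeed. ∎

**Proof of Theorem 3.** The polytopes are non-empty by Proposition 1. For each $v\in R$, apply Lemma 3 to the histories ending in $v$. Almost surely, $\mathsf{out}_\rho(v)\in\mathrm{Even}(\kappa_v)$ for all $v\in R\cap\inf(\rho)$, so the play respects $(\mathsf P,\kappa)$. ∎

### A.2 Parity Templates

**Lemma 4.** *Suppose that every suffix of a winning play is winning. Then $W$ is closed, and for every closed $R\supseteq W$, Player 1 wins in $G[R]$ from each state of $W$.*

*Proof.* Let $\pi$ win from $v$, and let $\eta$ be a history that has positive probability against the uniformly random opponent. The continuation of $\pi$ after $\eta$ wins from the last state of $\eta$. Otherwise the opponent could play uniformly up to $\eta$ and then spoil that continuation. So all such histories remain in $W$, and $\pi$ uses only actions of $G[W]$ after them. They include every history that can occur against any opponent. ∎

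**Lemma 5.** *Let $p:V\to[0;d+1]$ and $D\subseteq F_d(D)$. For any choice of chains, Extract$(d,(D),D)$ produces a partition $\mathsf P$ of $D$ and enforceable colorings $\kappa_v$ with values in $[0;d+1]$. Edges leaving $D$ have color $d+1$. Every play that respects $(\mathsf P,\kappa)$ and visits $D$ infinitely often satisfies $\mathrm{Parity}(p)$.*

*Proof.* The sets $U_t$ partition $U$, and the condition on the chain preserves $U\subseteq F_c(Z)$. At $c=0$ this inclusion gives enforceability. The claims on colors follow from the definition of $\kappa^Z$ and from $Z_{d+1}=D$.

Take a play $\rho$ as in the statement, and put $C=\inf(\rho)$. Say that a call $(c,Z,U)$ *captures* $\rho$ if:

- $C\subseteq U$, and $p\le c$ on $C$;
- $C\cap Z_e=\emptyset$ for even $e>c$, and $C\subseteq Z_e$ for odd $e>c$.

The color $d+1$ is odd and is the highest possible, so no recurring edge from $C\cap D$ has it. Hence no recurring edge leaves $C\cap D$, and $p\le d$ on this set. By (1), $C\subseteq D$. So the initial call captures $\rho$.

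Suppose $(c,Z,U)$ captures $\rho$. If $\max p(C)=c$, then $\rho$ is winning. This is always the case for $c=0$.

Otherwise $p\le c-1$ on $C$. Let $t$ be least with $C\cap X^{t+1}\ne\emptyset$. Then $C\cap X^t=\emptyset$ and $C\cap X^{t+1}=C\cap U_t$. The set $U_t$ is a union of groups, all colored by tuples that extend $(Z,X^t,X^{t+1})$. Therefore every recurring edge from $C\cap U_t$ has color at most $c-1$. As $c-1$ is odd and $\rho$ respects these groups, none has color $c-1$.

Consequently these edges end in $X^{t+1}$, and $p\le c-2$ on $C\cap U_t$. By (1), $C\subseteq U_t$, so the call for $U_t$ captures $\rho$. Induction on $c$ completes the proof. ∎

**Lemma 6.** *Let $p:V\to[0;d]$ and $D=V\setminus F_d(V)$. From each state of $D$, Player 2 can ensure that $\mathrm{Parity}(p)$ fails with probability at least $1/2$.*

*Proof.* Let $F'_c$ be the operators for Player 2 and the priorities $p+1$. Given $Z=(V,Z_d,\dots,Z_1)$, put $Z'_{c+1}=V\setminus Z_c$ for $1\le c\le d$, and let $Z'_1$ be arbitrary. The coloring defined by $p+1$ and $Z'$ is $\kappa^Z+1$. Here $Z'_1$ has no effect because $p+1\ge1$. By Proposition 1,

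$$F'_0(Z')=V\setminus F_0(Z).$$

Complementation exchanges $\mu$ and $\nu$. Adding the vacuous innermost $\nu Z'_1$, we obtain

$$D=\nu Z'_{d+1}.\,\mu Z'_d\cdots\nu Z'_3.\,\mu Z'_2.\,\nu Z'_1.\,F'_0(Z')=\nu Y.\,F'_d(Y).$$

Thus $D=F'_d(D)$, and Lemma 5 gives Player 2 groups and enforceable colorings on $D$.

At each $v\in D$, let Player 2 play in his polytopes with the weights (2), for $h=d+1$ and $K\ge\max\{K_0,2|V|(d+2)\}$. By Lemma 3(2) and a union bound, an edge of color $d+1$ is ever taken with probability at most $1/2$. So the play remains in $D$ with probability at least $1/2$. By Lemma 3(1) it almost surely respects his groups. By Lemma 5, a play with both properties satisfies $\mathrm{Parity}(p+1)$. ∎

**Proof of Theorem 1.** The loop maintains $W\subseteq R$. Indeed, Player 1 wins in $G[R]$ from $W$ by Lemma 4. Lemma 6, applied to $G[R]$, then gives $W\subseteq F_d(R)$. Since $W$ is closed, $W\subseteq\mathrm{Safe}(F_d(R))$.

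Each iteration shrinks $R$, and the loop ends with $R=F_d(R)$. Lemma 5, applied to $G[R]$ with $D=R$, gives items 2 and 3 with $R$ in place of $W$. Color $d+1$ does not occur, because $p\le d$ and no edge of $G[R]$ leaves $R$. By Theorem 3, some strategy follows the template, and it wins from all of $R$. Hence $R=W$.

Evaluating $F_d$ takes at most $(|V|+1)^d$ evaluations of $F_0$. Each of these solves at most $|V|$ linear programs, for which $w_d=1$ and $w_c=w_{c+1}^m/K_0$ give coefficients of $O(m^d\log K_0)$ bits. There are at most $|V|$ iterations of the loop, and at most $|V|$ calls of Extract for each $c$. The total time is $|G|^{O(d)}$. ∎

**Proof of Theorem 2.** We recall the operators of [1]. A state $v$ belongs to $\mathsf{pre}(W)$ if some mixed action $x$ keeps the play in $W$. It belongs to $\mathsf{Apre}(W,X)$ if such an $x$ also satisfies $\delta(v,x,b)(X)>0$ for all $b$. It belongs to $\mathsf{AFpre}(W,Y,X)$ if, for some $\beta>0$, such an $x$ satisfies

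$$\delta(v,x,b)(X)\ge\beta\,\delta(v,x,b)(V\setminus Y)\quad\text{for all }b.$$

The templates of [1] use the chain $X_0=\emptyset$, $X_{t+1}=\nu Y.O(X_t,Y)$, which increases to $W$. For Büchi and co-Büchi games respectively, $O(X,Y)$ is

$$(T\cap\mathsf{pre}(W))\cup(\mathsf{Apre}(W,X)\setminus T)\quad\text{and}\quad(I\cap\mathsf{AFpre}(W,Y,X))\cup(\mathsf{Apre}(W,X)\setminus I).$$

*The chains agree.* We show that $F_0(W,X,Y)=W\cap O(X,Y)$ in $G[W]$.

- If $p(v)=2$, all colors are 2, and $v$ belongs to both sides.
- If $p(v)=1$, the color is 2 on $X$ and 1 elsewhere. When $v\in\mathsf{Apre}(W,X)$, repeating the witness enforces this coloring. Otherwise some opponent action avoids $X$ against all actions of $G[W]$.
- If $p(v)=0$, the color is 2 on $X$, 1 outside $X\cup Y$, and 0 elsewhere. A witness for $\mathsf{AFpre}$ lies in the polytope of any admissible $w$ with $w_1\le\beta w_2$. Conversely, suppose the coloring is enforceable. Fix $w_1,w_2$, let $w_0\to0$, and take a limit point $x$ of members of the polytopes. Then $w_2\,\delta(v,x,b)(X)\ge w_1\,\delta(v,x,b)(V\setminus(X\cup Y))$ for all $b$. So $x$ is a witness with $\beta=w_1/(w_1+w_2)$.

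Since every $X_t$ lies in $W$, induction gives $X^t=X_t$. Our groups are therefore the layers $U_t=X_{t+1}\setminus X_t$, and the safety templates coincide. Let $\pi$ follow the template of [1].

*Layers with $t\ge1$.* Put $\theta_i=\min_b\delta(\rho_i,\pi(\rho_{\le i}),b)(X_t)$. The live-group constraint gives $\sum_{i:\rho_i\in U_t}\theta_i=\infty$ on every $\pi$-play that visits $U_t$ infinitely often. Watch the histories ending in $U_t$. Use the auxiliary coloring that is 2 on $X_t$ and 1 elsewhere, with $w_2=1$ and $w_1=\theta_i$. There are no deficits.

A play that visits $U_t$ infinitely often but moves from it to $X_t$ only finitely often has finite gain and infinite loss. By Lemma 2, such plays have probability zero. In our template, edges from $U_t$ to $X_t$ have the highest color 2, so the group is respected almost surely.

*The layer $U_0$.* In the Büchi case all its edges have color 2. In the co-Büchi case, edges leaving $X_1$ have color 1 and the others have color 0. Watch the histories ending in $X_1$, with $w_1=1$ and $w_0=0$. Each deficit is at most the probability given to the actions that can leave $X_1$. The co-live constraint makes these probabilities summable. By Lemma 2, color 1 almost surely occurs only finitely often. ∎

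### A.3 Composition

**Proof of Theorem 4.** For $p_j$, the tuple $(R,X,Y,X',Y')$ colors an edge $(v,u)$ by the first case that applies:

$$4\text{ if }u\in X;\qquad3\text{ if }v\notin I\text{ or }u\notin Y;\qquad2\text{ if }v\in T_j\text{ or }u\in X';\qquad1\text{ otherwise}.$$

The set $Y'$ plays no role, so we denote this coloring by $\kappa^j[X,Y,X']$.

*Soundness.* At termination $\Psi(R)=R$. The common chain therefore reaches $R$, and it satisfies $X^{t+1}\subseteq B_j(X^t,X^{t+1})$ for each $j$. So it is a legal choice in Extract. By Lemma 5, a play of $G[R]$ that respects every $(\mathsf P^j,\kappa^j)$ satisfies every $\mathrm{Parity}(p_j)$. As $R\subseteq A$, it satisfies $\Phi$.

*Conflict-freeness.* Because the chain is shared, $\kappa^1_v,\dots,\kappa^k_v$ agree on which successors have color 3 and on which have color 4. At the visits to $v$ whose number is $j$ modulo $k$, play in the polytope for $\kappa^j_v$, with separate counters for each $j$. By Lemma 3, almost surely each $v\in R\cap\inf(\rho)$ satisfies

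$$\mathsf{out}_\rho(v)=S_1\cup\dots\cup S_k\quad\text{with }S_j\in\mathrm{Even}(\kappa_v^j).$$

If this union contains a successor of color 4, it belongs to every $\mathrm{Even}(\kappa^j_v)$. Otherwise no $S_j$ contains a successor of color 3, and each $S_j$ contains one of $\kappa^j_v$-color 2. Again the union belongs to every $\mathrm{Even}(\kappa^j_v)$.

This argument applies both in the repeated game at $v$ and in $G$. So the intersection is conflict-free and non-empty, and $R\subseteq W$.

*Completeness.* Initially $W\subseteq\mathrm{Safe}(A)$ by Lemma 4. As in Theorem 1, it suffices to show that Player 1 does not win in $G[R]$ from any state of $D=R\setminus X^*$, where $X^*=\Psi(R)$. Define

$$Y^0=R,\qquad B^{i,j}=B_j(X^*,Y^i),\qquad Y^{i+1}=\bigcap_jB^{i,j}.$$

The sets $Y^i$ decrease to $X^*$. Assign to $v\in D$ the lexicographically least pair $(i,j)$ with $v\notin B^{i,j}$, and put $\gamma_v=\kappa^j[X^*,Y^i,B^{i,j}]_v$. Since $B^{i,j}$ is a fixed point of the inner operator, Player 1 cannot enforce $\gamma_v$ at $v$. By Proposition 1, Player 2 can enforce $\gamma_v+1$, which gives color 5 to the edges into $X^*$.

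Let Player 2 play in his polytopes with $h=5$ and $K\ge\max\{K_0,12|V|\}$. By Lemma 3, with probability at least $1/2$, the play stays in $D$ and $\max\gamma_v(\mathsf{out}_\rho(v))$ is odd for every $v\in C=\inf(\rho)$. We show that such a play violates $\Phi$. This is clear if $C\not\subseteq I$, so assume $C\subseteq I$.

Let $(i,j)$ be least with $C\not\subseteq B^{i,j}$. Then $C\subseteq Y^i$, and every state of $C'=C\setminus B^{i,j}$ is assigned the pair $(i,j)$. Recurring edges from $C'$ have $\gamma_v$-color at most 2, and hence color 1. So they stay in $C'$, and $C'\cap T_j=\emptyset$. By (1), $C=C'$, and $\Box\Diamond T_j$ fails.

*Running time.* The nesting depth and the number of colors are constant. The algorithm therefore solves polynomially many linear programs of polynomial size. ∎

### A.4 Muller Objectives

**Proof of Theorem 5.** *(a)⇒(b).* Take a winning state-wise template of a turn-based stochastic game. Enforceability has the following consequences for $v\in W$.

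- If Player 1 chooses at $v$, then $L_v$ contains a non-empty set $S_v$ of successors in $G[W]$.
- If Player 2 chooses at $v$, then $L_v$ contains every non-empty set of successors.
- If $v$ is random, then $\mathsf{succ}(v)\in L_v$.

Hence the memoryless strategy that moves uniformly to $S_v$ follows the template, and is winning.

*(b)⇒(a).* By Lemma 4, we may replace $G$ by $G[W]$ and assume that Player 1 wins everywhere. Take a deterministic parity automaton for $\mathcal F$ in which all states are reachable. Since Muller conditions are prefix-independent, it accepts the same language from every state.

Form the product game. It moves from $(v,q)$ to $(u,q')$, where $u$ is drawn as in $G$ and $q'$ is the successor of $q$ on $\lambda(v)$. Player 1 wins everywhere in this parity game, so Theorem 1 gives groups and colors $(\mathsf P,\kappa)$ on all of its states. Put $\gamma_{v,q}(u)=\kappa_{(v,q)}(u,q')$. The repeated games at $(v,q)$ and at $v$ differ only in the names of the outcomes, so $\gamma_{v,q}$ is enforceable at $v$.

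We now build a turn-based stochastic game $G^*$, in the spirit of the reduction for uniform strategies in [6]. A move from $v$ has three steps, and all states involved carry the label $\lambda(v)$.

1. Player 1 picks a coloring $\gamma$ among the $\gamma_{v,q}$.
2. Player 2 picks $S\subseteq\mathsf{succ}(v)$ with $S\in\mathrm{Even}(\gamma)$. Such a set exists because $\gamma$ is enforceable.
3. The next state is drawn uniformly from $S$.

Player 1 wins everywhere in $G^*$ by running the automaton on the original states and picking $\gamma_{v,q}$. Indeed, almost surely, the successors drawn infinitely often at $(v,q)$ form the union of the sets picked there infinitely often. If $(v,q)$ recurs, this union belongs to $\mathrm{Even}(\gamma_{v,q})$. The induced product play thus respects $(\mathsf P,\kappa)$, and it is accepted by Theorem 1(3).

By (b), Player 1 has a memoryless winning strategy $\sigma$ in $G^*$. Let $\mathcal K_v$ be its support at $v$, and define

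$$L_v=\Big\{\bigcup_{\gamma\in\mathcal K_v}S_\gamma\ \Big|\ S_\gamma\subseteq\mathsf{succ}(v)\text{ and }S_\gamma\in\mathrm{Even}(\gamma)\text{ for each }\gamma\in\mathcal K_v\Big\}.$$

Serve the colorings in $\mathcal K_v$ in rotation, each with its own counters and polytopes. By Lemma 3, this enforces $L_v$ at $v$. Doing so at every state gives a strategy that follows the template $(L_v)_v$.

It remains to show that the template is winning. Let $\rho$ be a play with $\mathsf{out}_\rho(v)\in L_v$ for all $v\in C=\inf(\rho)$, and write $\mathsf{out}_\rho(v)=\bigcup_\gamma S^v_\gamma$ accordingly. In $G^*$, let Player 2 answer $\gamma\in\mathcal K_v$ at $v\in C$ by $S_\gamma^v$. Together with $\sigma$, this gives a Markov chain that moves between the states of $C$ exactly along the recurring edges of $\rho$.

These edges make $C$ strongly connected. Started in $C$, the chain therefore almost surely sees exactly the labels $\lambda(C)$ infinitely often. Since $\sigma$ is winning, $\lambda(C)\in\mathcal F$, so $\rho$ is winning.

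If $\sigma$ is pure, each $\mathcal K_v$ consists of one coloring, and we obtain a conflict-free parity template with singleton groups. Finally, in every finite turn-based stochastic game with a Rabin objective, Player 1 has a pure memoryless strategy that wins almost surely from her whole winning region [7]. This proves the last claim. ∎
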